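# Strong solvability of interval linear systems with a margin: exponentially fewer sign systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hladík characterized strong solvability of a general interval linear system with $k$ equations by $2^k$ real linear systems. We show that any fixed margin in the radii reduces this number exponentially. For rational data and $\gamma\ge1$, a randomized algorithm solves $\beta(\gamma)^k$ linear systems, up to a polynomial factor. Here $\beta(1)=2$, $\beta(\gamma)<2$ for every $\gamma>1$, and $\beta(\gamma)\le1+4/\gamma$. With high probability, it either refutes strong solvability of the system whose equation radii are multiplied by $\gamma$, or finds points whose convex hull contains a solution of every realization of the original system. For the number of such points, the order $k/\gamma$ of the exponent is optimal. We also give a deterministic polynomial-time sufficient condition that is tight within any factor greater than $2k$, and an application to interval linear programming.

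Keywords: *Interval linear system, strong solvability, random walk, interval linear programming.*

## 1 Introduction

An interval linear system is strongly solvable if it has a solution for every choice of coefficients from their intervals. Rohn characterized this property for equations with non-negative variables [8] and with free variables [9]. Hladík [5, Theorem 4] settled the general case, in which equations, inequalities and both kinds of variables occur together, and later treated a class of forall–exists problems [6]. Each of these characterizations uses one real system for every sign vector $s\in\{\pm1\}^k$, where $k$ is the number of equations. The decision problem is co-NP-complete; see [7].

It is natural to ask whether all the sign vectors are needed when the answer is stable under a change of the radii. The closest published results concern regularity of square matrices. Rump [10] proved that a spectral bound determines the regularity radius of a $k\times k$ matrix within the factor $(3+2\sqrt2)k$. Zhang [13] removed the constant by means of Ball's plank theorem [2]. Constant factors are known for uniform radii, and there are exact methods that often terminate early; see [4]. The approximation results use the inverse of the midpoint matrix, which is unavailable for rectangular systems with inequalities. The sufficient condition in [5, Section 2.4] applies to general systems, but it has no guaranteed factor.

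Our main result, Theorem 2, extends Theorems 4 and 5 of [5] for rational data. If the radii in the $j$th equation may be multiplied by $\gamma_j\ge1$, then a randomized algorithm needs only
$$\beta(\gamma_1)\cdots\beta(\gamma_k)$$
sign vectors, up to a polynomial factor. Here $\beta(1):=2$ and
$$\beta(\gamma):=\min\left\{1+\frac{2\gamma}{(\gamma-1)^2},\ \ 2-\frac{2(\gamma-1)}{33\gamma+31}\right\},\qquad\gamma>1.\tag{1}$$
The function $\beta$ is decreasing, and $\beta(\gamma)\le1+4/\gamma$. For instance, $\beta(5)=1.625$, $\beta(10)<1.25$ and $\beta(100)<1.021$. We know of no earlier bound with a base below $2$ for general systems, for any fixed margin.

As a consequence, strong solvability itself can be decided with exponentially small error probability, in time governed by the unknown margin of the instance (Corollary 1). For borderline instances the bound remains $2^k$. We complement these results by lower bounds and by a deterministic sufficient condition.

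The algorithm builds on Schöning's random walk for satisfiability [11]. A solution of one sign system suggests which signs to change in order to approach a Farkas certificate of unsolvability. If the magnitudes of the entries of that certificate were known, Schöning's analysis would apply directly. They are unknown, however, and may differ exponentially. We let the walk adjust to them by multiplicative updates (cf. [1]). The key step is a potential function showing that the loss in success probability does not depend on the range of the magnitudes.

We use the notation of [5]. An interval matrix $\boldsymbol A=[\underline A,\overline A]$ has center $A_c$ and radius $A_\Delta$. We write $T_s$ for the diagonal matrix with diagonal $s$, and $e$ for the all-ones vector. We put $\operatorname{sgn}(0)=1$ and $a_+=\max\{a,0\}$. Signs, absolute values and inequalities of vectors are taken entrywise.

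## 2 Strong solvability with a margin

We study the interval system
$$\boldsymbol Ax+\boldsymbol By=\boldsymbol b,\quad\boldsymbol Cx+\boldsymbol Dy\le\boldsymbol d,\quad x\ge0\tag{2}$$
with $k\ge1$ equations and any number of inequalities and variables. A *realization* is a real system obtained by choosing each coefficient independently from its interval.

For a positive vector $\delta\in\mathbb R^k$, let $\mathcal S(\delta)$ be the system (2) with all radii in the $j$th equation multiplied by $\delta_j$. The centers and the inequalities are unchanged. Thus $\mathcal S(e)$ is (2), and decreasing $\delta$ preserves strong solvability.

For $z=(x,y^1,y^2)$ put
$$\mu(z):=A_cx+B_c(y^1-y^2)-b_c,\qquad r(z):=A_\Delta x+B_\Delta(y^1+y^2)+b_\Delta,$$
$$\mathcal Z:=\{z\ge0;\ \overline Cx+\overline Dy^1-\underline Dy^2\le\underline d\}.$$
Note that $r\ge0$ on $\mathcal Z$. The *sign system* of $\mathcal S(\delta)$ for $s\in\{\pm1\}^k$ is
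$$\mu(z)+T_sT_\delta\,r(z)=0,\quad z\in\mathcal Z.\tag{3}$$
In this notation, the result to be improved reads as follows.

**Theorem 1** (Hladík [5, Theorems 4 and 5])**.** *The system $\mathcal S(\delta)$ is strongly solvable if and only if all its $2^k$ sign systems are solvable. If $(x_s,y^1_s,y^2_s)$, $s\in\{\pm1\}^k$, are any solutions of them, then every realization has a solution in the convex hull of the points $(x_s,y_s^1-y_s^2)$.*

From now on the data are rational, and $\gamma\ge e$ is a rational vector. Put $\Gamma:=\max_j\gamma_j$, and let $L$ be the encoding length of the data and of $\gamma$, increased by $\lceil\Gamma\rceil$. Factors above $k$ are never needed, since $\beta(k)^k$ is bounded.

We fix any deterministic polynomial-time rule that returns a solution $z_s=(x_s,y_s^1,y_s^2)$ of each solvable sign system of $\mathcal S(\gamma)$.

### 2.1 Separating vectors

We say that a sign vector $s$ *cuts* a vector $p\in\mathbb R^k$ if the sign system of $\mathcal S(\gamma)$ for $s$ is unsolvable, or if
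$$\sum_{j=1}^k\big(|p_j|-\gamma_js_jp_j\big)\,r_j(z_s)\le0.\tag{4}$$
Every $p$ is cut by $\operatorname{sgn}(p)$. Our aim is to cut all relevant vectors with far fewer than $2^k$ sign vectors.

**Lemma 1.** *There is an integer $H\le2^{L^{O(1)}}$, computable from $L$, with the following property. Let $V\subseteq\{\pm1\}^k$, and suppose that the sign systems of $\mathcal S(\gamma)$ for $s\in V$ are solvable. If every vector of*
$$\mathcal P:=\{p\in\mathbb Z^k;\ 1\le|p_j|\le H\text{ for all }j\}$$
*is cut by some $s\in V$, then $\operatorname{conv}\{z_s;\ s\in V\}$ contains a solution of each sign system of* (2).

*Proof.* Suppose that the hull contains no solution of the sign system of (2) for some $\sigma$. The hull lies in $\mathcal Z$, and $\mu,r$ are affine. Hence the origin is outside the convex hull of the vectors
$$v_s:=\mu(z_s)+T_\sigma r(z_s)=(T_\sigma-T_sT_\gamma)\,r(z_s),\qquad s\in V.$$
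By separation, the system $p^Tv_s\ge1$, $s\in V$, is solvable.

Each of its inequalities has encoding length $L^{O(1)}$, and there are $k$ unknowns. It therefore has a rational solution of length $L^{O(1)}$, regardless of the number of inequalities [12, Theorem 10.2]. Multiply this solution by its common denominator and by the least integer exceeding $\max_s\|v_s\|_1$. Then replace its zero entries by $1$.

The resulting integer vector $p$ satisfies $p^Tv_s>0$ for all $s\in V$. Its length is bounded by a fixed polynomial in $L$, so $p\in\mathcal P$ for a suitable $H$. Since $\sigma_jp_j\le|p_j|$ and $r(z_s)\ge0$, the left-hand side of (4) is at least $p^Tv_s>0$. Thus no $s\in V$ cuts $p$, a contradiction. □

### 2.2 A random walk on sign vectors

We first construct the potential of a single equation. The function $\varphi^+$ will be used when the current sign agrees with that of $p_j$, and $\varphi^-$ when it does not.

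**Lemma 2.** *Let $\gamma>1$ be a scalar and $t:=(\gamma-1)/(\gamma+1)$. Put $(q,\rho):=(1,1/t)$ if the first term attains the minimum in* (1), *and $(q,\rho):=(t/16,2)$ otherwise. There are functions $\varphi^+,\varphi^-:(0,\infty)\to[0,1]$ such that*

1. $(1-q)\varphi^+(\rho u)+q\varphi^-(\rho u)\ge(1-tu)\varphi^+(u)$ *for all $u>0$;*
2. $(1-q)\varphi^-(\rho u)+q\varphi^+(\rho u)\ge(1+u)\varphi^-(u)$ *for all $u>0$;*
3. $\varphi^+(u)=\varphi^-(u)=0$ *for $u\ge2/t^3$;*
4. $\varphi^+(u)+\varphi^-(u)\ge2/\beta(\gamma)$ *for $u\le1/(16\gamma)$.*

*Proof.* Write $\beta=\beta(\gamma)$. The two terms in (1) equal $(1+t^{-2})/2$ and $2/(1+t/32)$, respectively.

*First case: $\beta=(1+t^{-2})/2$.* Define
$$\varphi^-(u):=\frac1\beta\prod_{i=1}^\infty(1-t^{4i}u^2)_+,\qquad\varphi^+(u):=(1+tu)\,\varphi^-(tu).$$
Property 2 holds with equality. Property 3 follows from the first factor of the product. Property 1 follows from
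$$\varphi^-(u/t)=(1-t^2u^2)_+\,\varphi^-(tu)\ge(1-tu)\,\varphi^+(u).$$

Put $K:=t^{-4}-1$. Then $\sum_{i\ge1}t^{4i}=1/K$ and $K=4\beta(\beta-1)$. Since $(1-a)_+\le1/(1+a)$ for $a\ge0$, we have
$$(1+u)\,\varphi^-(u)\le\frac{1+u}{\beta(1+u^2/K)}\le1.$$
The last inequality holds because the quadratic $\beta u^2/K-u+\beta-1$ has zero discriminant. Thus both functions take values in $[0,1]$.

For $u\le1$, the inequality $\prod_i(1-a_i)_+\ge1-\sum_ia_i$ gives
$$\beta\big(\varphi^+(u)+\varphi^-(u)\big)\ge2+tu-3u^2/K.$$
As $tK=t^{-3}-t\ge1-t\ge1/\gamma$, the right-hand side is at least $2$ for $u\le1/(3\gamma)$. This proves property 4.

*Second case: $\beta=2/(1+t/32)$.* Define
$$\big(\varphi^+(u),\varphi^-(u)\big):=\begin{cases}(0,0)&\text{if }u\ge2/t,\\(1,0)&\text{if }1/8\le u<2/t,\\(1,8q/9)&\text{if }1/16\le u<1/8.\end{cases}$$
For $u<1/16$, define recursively
$$\varphi^+(u):=(1-q)\varphi^+(2u)+q\varphi^-(2u),\qquad\varphi^-(u):=\frac{(1-q)\varphi^-(2u)+q\varphi^+(2u)}{1+u}.$$
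All values lie in $[0,1]$, and property 3 holds. Properties 1 and 2 hold for $u<1/16$ by definition.

For $1/16\le u<1/t$, the left-hand side of property 1 is $1-q\ge1-tu$. For $u\ge1/t$, its right-hand side is non-positive. For $1/16\le u<1/8$, property 2 reads $q\ge(1+u)8q/9$, which is true. For $u\ge1/8$, its right-hand side is zero.

Finally, for $u<1/16$ the recursion yields
$$\varphi^-(u)\le\varphi^-(2u)+q,\qquad(\varphi^++\varphi^-)(u)=(\varphi^++\varphi^-)(2u)-u\,\varphi^-(u).$$
Write $u=2^{-n}v$ with $v\in[1/16,1/8)$. Then $\varphi^-(2^{-i}v)\le(i+1)q$, and so
$$(\varphi^++\varphi^-)(u)\ge1+\frac{8q}9-\frac q8\sum_{i\ge1}\frac{i+1}{2^i}=1+\frac{37q}{72}\ge1+\frac t{32}.\qquad\square$$

Let $J:=\{j;\ \gamma_j>1\}$. For $j\in J$, let $t_j,q_j,\rho_j,\varphi_j^\pm$ be given by Lemma 2 for $\gamma_j$. Let $N_j$ be the least integer with
$$\rho_j^{N_j}\ge64\,\Gamma^2H/t_j^3,$$
and put $N:=\sum_{j\in J}N_j$. Since $\rho_j\ge1+1/\gamma_j$, we have $N\le L^{O(1)}$.

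**Algorithm 1** (One walk)**.**

1. Choose $s\in\{\pm1\}^k$ uniformly at random. Set $w_j:=1$ for $j\in J$, and $w_j:=0$ otherwise.
2. Repeat the following $N+1$ times.
   - Solve the sign system of $\mathcal S(\gamma)$ for $s$. If it is unsolvable, stop. Otherwise record $z_s$.
   - If $w^Tr(z_s)=0$, stop. Otherwise draw an index $j$ with probability $\pi_j:=w_jr_j(z_s)/w^Tr(z_s)$.
   - Set $w_j:=w_j/\rho_j$. With probability $q_j$, also set $s_j:=-s_j$.

All numbers involved are rational and of polynomial length, so a walk takes expected polynomial time using fair random bits.

**Lemma 3.** *For each $p\in\mathcal P$, the walk visits a sign vector cutting $p$ with probability at least $\prod_{j=1}^k\beta(\gamma_j)^{-1}$.*

*Proof.* In a state $(s,w)$, call an index $j$ *right* if $s_j=\operatorname{sgn}(p_j)$, and *wrong* otherwise. Put
$$\lambda:=\frac1{32\,\Gamma^2H},\qquad u_j:=\frac{\lambda(\gamma_j+1)|p_j|}{w_j}\quad(j\in J).$$
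Define the potential $\Phi\in[0,1]$ as a product of $k$ factors. The factor of $j\in J$ is $\varphi_j^+(u_j)$ if $j$ is right, and $\varphi_j^-(u_j)$ if $j$ is wrong. The factor of $j\notin J$ is $1$ if $j$ is right, and $0$ if $j$ is wrong.

For the analysis, freeze the state as soon as $s$ cuts $p$ or $\Phi=0$. Let $\Phi_i$ be the potential after $i$ steps. Initially, $\lambda\le u_j\le1/(16\gamma_j)$ and the signs are independent. By property 4,
$$\mathbb E\,\Phi_0\ge\prod_{j=1}^k\beta(\gamma_j)^{-1}.$$

Consider a state that is not frozen. Its sign system is solvable and (4) fails, that is,
$$\sum_{j\text{ wrong}}(\gamma_j+1)|p_j|\,r_j(z_s)>\sum_{j\text{ right}}(\gamma_j-1)|p_j|\,r_j(z_s).\tag{5}$$
Since $\Phi>0$, all indices outside $J$ are right, and they contribute nothing to (5). In particular, $r_j(z_s)>0$ for some $j\in J$, so the next step is defined.

For $j\in J$, the product $\pi_ju_j$ equals $(\gamma_j+1)|p_j|r_j(z_s)$ times a positive number independent of $j$. Hence (5) becomes
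$$\sum_{j\in J\text{ wrong}}\pi_ju_j>\sum_{j\in J\text{ right}}t_j\pi_ju_j.$$
If $j$ is drawn, only its factor changes: $u_j$ is multiplied by $\rho_j$, and $s_j$ is reversed with probability $q_j$. By properties 1 and 2, the conditional expectation of the next potential is at least
$$\Phi\cdot\Big(1+\sum_{j\in J\text{ wrong}}\pi_ju_j-\sum_{j\in J\text{ right}}t_j\pi_ju_j\Big)\ge\Phi.$$
Therefore $\mathbb E\,\Phi_N\ge\mathbb E\,\Phi_0$.

After $N$ steps the state is frozen. For $J=\emptyset$ this holds because (5) is impossible when $\Phi>0$. Otherwise, if all $N$ steps were made, some $j$ was drawn at least $N_j$ times. Then $u_j\ge\lambda\rho_j^{N_j}\ge2/t_j^3$, and $\Phi=0$ by property 3.

Thus $\Phi_N$ is at most the indicator of the event that the walk cuts $p$. Taking expectations proves the claim. □

### 2.3 Strong solvability

We can now prove the main result.

**Theorem 2.** *Let* (2) *have rational data, let $\gamma\ge e$ be rational, and let $\kappa\ge1$ be an integer. There is a randomized algorithm that solves at most*
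$$\kappa\,L^{O(1)}\prod_{j=1}^k\beta(\gamma_j)\tag{6}$$
*sign systems of $\mathcal S(\gamma)$, and whose expected running time obeys a bound of the same form. With probability at least $1-2^{-\kappa}$, one of the following holds for the set $V$ of visited sign vectors.*

*(a) The sign system for some $s\in V$ is unsolvable. Hence $\mathcal S(\gamma)$ is not strongly solvable.*

*(b) All visited sign systems are solvable, and $\operatorname{conv}\{z_s;\ s\in V\}$ contains a solution of each of the $2^k$ sign systems of* (2). *Hence* (2) *is strongly solvable, and each of its realizations has a solution in*
$$\operatorname{conv}\{(x_s,y_s^1-y_s^2);\ s\in V\}.$$

*Proof.* Put $\Pi:=\prod_j\beta(\gamma_j)$ and run
$$R:=\big\lceil\Pi\cdot(k\lceil\log_2(2H)\rceil+\kappa)\big\rceil$$
independent walks. They solve at most $R(N+1)$ systems, which gives (6). By Lemma 3, the probability that some $p\in\mathcal P$ is cut by none of the walks is at most
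$$(2H)^k\exp(-R/\Pi)\le2^{-\kappa}.$$
Suppose that every $p\in\mathcal P$ is cut and that (a) fails. Lemma 1 then gives the first assertion of (b). The rest follows by applying Theorem 1 to solutions chosen in $\operatorname{conv}\{z_s;\ s\in V\}$. □

For $\gamma=e$, the product in (6) is the $2^k$ of Theorem 1. In general it is at most $\exp(4\sum_j1/\gamma_j)$, so it is polynomial when $\sum_j1/\gamma_j=O(\log L)$.

The theorem also contains a statement free of randomness. If $\mathcal S(\gamma)$ is strongly solvable, then (a) cannot occur. So some set of at most $L^{O(1)}\prod_j\beta(\gamma_j)$ of the points $z_s$ has property (b).

Next we return to the exact question. For a scalar $\gamma\ge1$, say that (2) has *margin* $\gamma$ if $\mathcal S(\gamma e)$ is strongly solvable or $\mathcal S(e/\gamma)$ is not. Every system has margin $1$.

**Corollary 1.** *There is a randomized algorithm that decides strong solvability of any rational system* (2) *of encoding length $L$, with error probability at most $2^{-L}$. Its negative answers are always correct. If the system has margin $\gamma$, the expected running time is at most $\beta(\gamma)^kL^{O(1)}$. The algorithm need not know $\gamma$.*

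*Proof.* Put $\delta_i:=1+i/k$ and $\kappa:=3L$. For $i=k^2,k^2-1,\dots,1$, perform two tests.

- Apply Theorem 2 to (2) with the factors $\delta_ie$. If no unsolvable sign system is met, answer "yes".
- Apply Theorem 2 to $\mathcal S(e/\delta_i)$ with the factors $\delta_ie$. The inflated system is now (2). If an unsolvable sign system is met, answer "no".

If no stage gives an answer, use Theorem 1 as stage $0$. A negative answer exhibits an unsolvable sign system of (2), so it is correct. A wrong positive answer has probability at most $k^22^{-\kappa}\le2^{-L}$.

Let $i\in\{0,\dots,k^2\}$ be maximal with $\delta_i\le\gamma$. The system also has margin $\delta_i$, so the algorithm stops by stage $i$ with probability at least $1-2^{-\kappa}$. The stages up to this one cost $\beta(\delta_i)^kL^{O(1)}$. The remaining stages contribute at most $2^{-\kappa}2^kL^{O(1)}$ to the expected time.

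It remains to compare $\beta(\delta_i)$ with $\beta(\gamma)$. If $i=k^2$, then $\beta(\delta_i)^k\le\exp(4)$. Otherwise $\gamma-\delta_i<1/k$. The function $\beta$ is $1$-Lipschitz, as one sees by differentiating the two terms of (1); the first is active only for $\gamma\ge2+\sqrt3$. Since $\beta\ge1$, we get $\beta(\delta_i)^k\le(1+1/k)^k\beta(\gamma)^k\le3\beta(\gamma)^k$. □

### 2.4 Lower bounds

In this subsection $\gamma\ge1$ is a scalar. Call a set of solutions of sign systems of $\mathcal S(\gamma e)$ a *cover* if the convex hull of the corresponding points $(x,y^1-y^2)$ contains a solution of every realization of (2). When $\mathcal S(\gamma e)$ is strongly solvable, Theorem 2 gives a cover of size at most $\exp(4k/\gamma)L^{O(1)}$. We show that the order $k/\gamma$ is optimal, and that the base must tend to $2$ as $\gamma\to1$.

For a positive integer $g$, a *$g$-chain* consists of non-negative variables $v_0,\dots,v_{4g}$ and the equations
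$$v_i=\Big[1-\frac1{2g},\,1+\frac1{2g}\Big]v_{i-1},\qquad i=1,\dots,4g.$$
A realization imposes a relation $v_{4g}=\lambda v_0$. Every $\lambda\in[1/3,3]$ occurs, because $(1+\frac1{2g})^{4g}\ge3$ and $(1-\frac1{2g})^{4g}\le1/3$. If the radii are multiplied by at most $g$, then $\lambda$ remains positive.

**Theorem 3.** *Let $k\ge1$ and $\gamma\ge1$, and let $\eta$ be the binary entropy function. For each of the numbers*
$$\exp\Big(\frac18\Big\lfloor\frac k{4\lceil\gamma\rceil+1}\Big\rfloor\Big)\qquad\text{and}\qquad2^{\,k\left(1-\eta\left(\frac{\gamma-1}{2\gamma}\right)\right)},$$
*there is a system* (2) *with $k$ equations and encoding length polynomial in $k$ such that $\mathcal S(\gamma e)$ is strongly solvable and every cover has at least that many points.*

*Proof.* Put $g:=\lceil\gamma\rceil$ and $n:=\lfloor k/(4g+1)\rfloor$. The first bound is trivial for $n=0$. Otherwise take $n$ disjoint $g$-chains, add the equation $v_0+v_{4g}=1$ to each, and pad the system by equations $0=0$.

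Every realization of $\mathcal S(\gamma e)$ has a unique solution, with $v_0=1/(1+\lambda)\in(0,1)$ in each chain. Map a solution to the vector $\xi\in[-1,1]^n$ of the numbers $2v_0-1$. The realizations of (2) yield all points of $\{\pm\frac12\}^n$. So for every $\sigma\in\{\pm1\}^n$, a cover contains a point with $\sigma^T\xi\ge n/2$. By Hoeffding's inequality, a fixed $\xi\in[-1,1]^n$ satisfies this for at most a fraction $\exp(-n/8)$ of all $\sigma$. This proves the first bound.

For the second bound take the system $y=[-e,e]$. Its inflated sign systems give $y\in\{\pm\gamma\}^k$. For every $\sigma\in\{\pm1\}^k$, a cover contains a point with $\sigma^Ty\ge k$. Then $\operatorname{sgn}(y)$ differs from $\sigma$ in at most $\alpha k$ positions, where $\alpha=(\gamma-1)/(2\gamma)<1/2$. A Hamming ball of radius $\alpha k$ has at most $2^{\eta(\alpha)k}$ points, which proves the bound. □

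The same chains limit what any polynomial-time method can achieve.

**Proposition 1.** *For each fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish systems* (2) *that are not strongly solvable from those for which $\mathcal S(k^{1-\varepsilon}e)$ is strongly solvable.*

*Proof.* Take a 3-CNF formula with $n$ variables. Introduce a variable $x_Q\ge0$ for each clause $Q$, and require $\sum_Qx_Q\ge1$. For the $j$th Boolean variable take a $g$-chain. Set its first member equal to the sum of $x_Q$ over the clauses containing the positive literal. Set its last member equal to the analogous sum for the negative literal. There are $k=(4g+2)n$ equations.

By Gordan's theorem, a realization with chain factors $\lambda_j>0$ is unsolvable if and only if some $p\in\mathbb R^n$ satisfies
$$\sum_{j\text{ positive in }Q}\lambda_jp_j-\sum_{j\text{ negative in }Q}p_j>0\qquad\text{for every }Q.\tag{7}$$
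If (7) holds, then declaring $j$ true exactly when $p_j>0$ satisfies the formula. So $\mathcal S(ge)$ is strongly solvable for an unsatisfiable formula.

Conversely, given a satisfying assignment, take $(\lambda_j,p_j)=(3,1)$ for true variables and $(1/3,-3)$ for false ones. True literals contribute $3$ to (7), and false literals contribute $-1$. Thus (7) holds, and (2) is not strongly solvable.

The choice $g=(6n)^{\lceil1/\varepsilon\rceil}$ makes the reduction polynomial. It gives $k\le g^{1+\varepsilon}$, and hence $k^{1-\varepsilon}\le g$. □

### 2.5 A deterministic sufficient condition

A positive answer obtained from Theorem 2 is subject to a small error probability. For large factors we can give a deterministic certificate instead. We use affine decision rules, as in robust optimization [3]. As Zhang [13] did for square matrices, we rely on Ball's plank theorem [2]. It states that if $\psi_1,\dots,\psi_n$ are affine functions on a finite-dimensional normed space whose linear parts have norm one, and $\omega_1,\dots,\omega_n>0$, then some $\xi$ with $\|\xi\|\le\sum_j\omega_j$ satisfies $|\psi_j(\xi)|\ge\omega_j$ for all $j$.

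Write $\mathcal Z=\{z;\ Gz\le h\}$. Let $\mu(z,\tau)$ and $r(z,\tau)$ be the linear maps obtained from $\mu(z)$ and $r(z)$ by multiplying their constant terms by a scalar $\tau$.

**Theorem 4.** *Consider the condition that there is an affine map $s\mapsto(z(s),\tau(s))$ such that, for all $s\in\{\pm1\}^k$,*
$$T_s\,\mu(z(s),\tau(s))+r(z(s),\tau(s))\le0,\qquad Gz(s)\le\tau(s)h,\qquad\tau(s)\ge1.\tag{8}$$
*This condition is equivalent to solvability of one linear system of polynomial size. It implies strong solvability of* (2). *It holds whenever $\mathcal S(\gamma)$ is strongly solvable for some $\gamma\ge e$ with $\sum_j1/\gamma_j<1/2$.*

*Proof.* Split the $j$th row of the first inequality into the cases $s_j=1$ and $s_j=-1$. Each constraint then says that $\alpha_0+\sum_i\alpha_is_i\le0$ for all values of the remaining signs, where the $\alpha_i$ are affine in the coefficients of the unknown map. This is equivalent to $\alpha_0+\sum_i|\alpha_i|\le0$, which becomes linear with at most $k$ auxiliary variables.

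Suppose that (8) holds, and put $\hat z_s:=z(s)/\tau(s)\in\mathcal Z$. If the sign system of (2) for some $\sigma$ were unsolvable, separation would give $p$ with
$$p^T\big(\mu(\hat z_s)+T_\sigma r(\hat z_s)\big)>0\qquad\text{for all }s.$$
For $s=\operatorname{sgn}(p)$, the left-hand side is at most $|p|^T(T_s\mu(\hat z_s)+r(\hat z_s))\le0$. This is a contradiction, so (2) is strongly solvable by Theorem 1.

Finally, let $\mathcal S(\gamma)$ be as in the statement, and suppose that (8) has no solution. Farkas' lemma gives non-negative multipliers $\nu(s),\theta(s),\alpha(s)$ with $\sum_s\alpha(s)=1$ such that the linear forms
$$F_s(z,\tau):=\nu(s)^T\big(T_s\mu(z,\tau)+r(z,\tau)\big)+\theta(s)^T(Gz-\tau h)-\alpha(s)\tau$$
satisfy $\sum_sF_s=0$ and $\sum_ss_iF_s=0$ for all $i$.

Let $\|\xi\|_1<1$. Then $0<1+\xi^Ts<2$ and $\sum_s(1+\xi^Ts)F_s=0$. Evaluating this identity at $\tau=1$ gives
$$p(\xi)^T\mu(z)+2m^Tr(z)>0\qquad\text{for all }z\in\mathcal Z,\tag{9}$$
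where
$$m_j:=\sum_s\nu_j(s),\qquad p_j(\xi):=\sum_s(1+\xi^Ts)\,\nu_j(s)\,s_j.$$
If $m_j>0$, then $p_j(\xi)/m_j$ is affine in $\xi$. Its coefficient at $\xi_j$ is $1$, and its other coefficients lie in $[-1,1]$. So its linear part has norm one with respect to $\|\cdot\|_1$.

Apply Ball's theorem with $\omega_j=2/\gamma_j$. We obtain $\xi$ with $\|\xi\|_1<1$ and $\gamma_j|p_j(\xi)|\ge2m_j$ for all $j$; for $m_j=0$ this inequality is trivial. Let $z$ solve the sign system of $\mathcal S(\gamma)$ for $s=\operatorname{sgn}(p(\xi))$. Then
$$p(\xi)^T\mu(z)=-\sum_j\gamma_j|p_j(\xi)|\,r_j(z)\le-2m^Tr(z),$$
which contradicts (9). □

In particular, every common factor greater than $2k$ suffices. By Proposition 1, no polynomial-time condition achieves the factor $k^{1-\varepsilon}$ unless P = NP.

## 3 Application to interval linear programming

Consider minimizing $a^Tx+c^Ty$ over a realization of $\mathcal S(\delta)$, where $a\in\boldsymbol a$ and $c\in\boldsymbol c$. Let $\overline f(\delta)$ be the supremum of the optimal values, an infeasible program having the value $\infty$. The worst case value considered in [5, Section 3] is $\overline f(e)$. Put
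$$f_\delta(s):=\inf\{\overline a^Tx+\overline c^Ty^1-\underline c^Ty^2;\ z\text{ solves (3)}\}.$$
For a real $v$, we have $\overline f(\delta)\le v$ exactly when $\mathcal S(\delta)$ together with $\boldsymbol a^Tx+\boldsymbol c^Ty\le v$ is strongly solvable. Theorem 1 therefore gives $\overline f(\delta)=\max_sf_\delta(s)$, a maximum over $2^k$ linear programs. Below, $L$ includes the encoding length of $\boldsymbol a$ and $\boldsymbol c$.

**Corollary 2.** *For rational data and rational $\gamma\ge e$, a randomized algorithm with expected running time* (6) *returns $v\in[-\infty,\infty]$ such that, with probability at least $1-2^{-\kappa}$,*
$$\overline f(e)\le v\le\overline f(\gamma).$$

*Proof.* Choose $M\le2^{L^{O(1)}}$ exceeding the absolute values of all finite $f_e(s)$ and $f_\gamma(s)$. In Theorem 2, let $z_s$ be an optimal solution for $f_\gamma(s)$. If that program is unbounded, let $z_s$ be a feasible point with objective value at most $-M$.

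Return $v:=\max_{s\in V}f_\gamma(s)$. Clearly $v\le\overline f(\gamma)$. In case (a), we have $v=\infty$. In case (b), convexity gives $f_e(\sigma)\le\max\{v,-M\}$ for every $\sigma$. By the choice of $M$, this implies $f_e(\sigma)\le v$. □

## Conclusion

For rational data, any fixed margin in the radii of the equations lets a randomized test of strong solvability use exponentially fewer than $2^k$ sign systems. With a common factor $\gamma$, the number is $\exp(O(k/\gamma))$ up to a polynomial factor. The same number of points suffices for a convex hull meeting the solution set of every realization, and for that purpose the order of the exponent is optimal.

Two questions remain open. One is the best possible base in place of $\beta(\gamma)$. The other is whether the whole trade-off can be achieved deterministically; Theorem 4 gives a deterministic test only when $\sum_j1/\gamma_j<1/2$.
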